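\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\hist}{\mathcal{H}_{t-1}}
\newcommand{\regret}{{\rm Regret}}
\newcommand{\kl}{{\rm kl}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Cc}{\mathcal{C}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}

\title{The Price of Probability Matching in\\ Infinite-Armed Bandit Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Satisficing Thompson sampling (STS) plays each action with the posterior
probability that it equals a designated near-optimal action. We ask how much this
principle loses against the Bayes-optimal policy in the infinite-armed bandit, and
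answer up to constant factors. Let $T$ be the effective horizon. For every prior
and every observation model, some satisficing action brings the discounted regret
of STS within a factor $O(\log^3T)$ of the optimum, up to an additive $1/T$. With
binary rewards the factor is $O(\log^2T)$, and it suffices to target the first arm
whose mean clears a threshold. Both exponents are sharp, even among arbitrary
randomized satisficing actions. For binary rewards and a uniform prior, the best
threshold yields regret $(1+o(1))\sqrt{2T\log\log T}$. This answers an open
question of Russo and Van Roy in the negative. A threshold that falls as the search
proceeds restores $O(\sqrt T)$ regret.
\end{abstract}

\section{Introduction}

An agent with more options than time must settle for one that is good enough.
Russo and Van Roy \cite{RVR} turn this observation into a design principle. The
designer names a \emph{satisficing action} $\tilde A$, which is what the agent
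would be content to play if it knew the environment. In each period the agent then
samples an action from the posterior distribution of $\tilde A$. The resulting
algorithm is satisficing Thompson sampling (STS), and its leading application is
the bandit with infinitely many independent arms.

This principle confines the agent to a narrow family of policies. The target is
fixed before learning begins, and the agent never weighs what an experiment costs
against what it reveals. Does the family nevertheless contain a nearly optimal
policy for every infinite-armed bandit? The next example shows that the natural
targets do not always provide one. Here $T=1/(1-\alpha)$ is the effective horizon
under a discount factor $\alpha$.

\begin{example}{\bf (Steady and Noisy Arms)}\label{ex:steady}
Each arm is equally likely to be of three types. A steady arm always pays $1/2$.
The other two types are noisy, and pay Bernoulli rewards with means $1/2$ and
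$1/2-\gamma$, where $\gamma=1/(24\sqrt T)$. An agent who tries new arms until it
meets a steady one has regret at most $\gamma$. Yet STS has regret
$\Omega(\sqrt T)$ for every satisficing action that depends on the arms only
through their mean rewards.
\end{example}

We verify this in Section \ref{sec:actions}. The remedy in this example is to
target the first steady arm, because its quality is easy to confirm. We will show
that such a remedy always exists, and determine how large a loss remains after the
best one is applied.

\subsection{Our Contributions.}

Let $V^*$ denote the least expected discounted regret of any policy.
\begin{enumerate}
\item For every prior and observation model there is a set of arm types such that
STS, targeting the first arm in that set, has regret $O(V^*\log^3T)+1/T$
(Theorem \ref{thm:cube}). No condition on gaps, tails or likelihoods is needed.
\item For binary rewards and every prior, the threshold algorithm of \cite{RVR}
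has regret $O(V^*\log^2T)+1/T$. The threshold can be chosen by minimizing an
explicit function of the prior (Theorem \ref{thm:square}).
\item Neither factor can be improved by any satisficing action, including those
that are randomized or depend jointly on all the arms (Theorem \ref{thm:lower}).
\item For the uniform prior, \cite{RVR} proves a bound of $\tilde O(T^{2/3})$,
reports simulations that suggest regret of order $\sqrt T$, and leaves that rate as
an open question. With binary rewards we show that the best threshold gives
$(1+o(1))\sqrt{2T\log\log T}$, and that a different target gives $O(\sqrt T)$
(Theorem \ref{thm:lil}).
\end{enumerate}
The upper bounds use no information ratio. They rest on an exact description of
STS as a Markov chain whose index runs over arms.

\subsection{Alternative approaches.}

Algorithms tailored to the infinite-armed bandit are studied in
\cite{Berry,WAM,BP,CH}, under the assumption that the prior has a polynomial tail
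near the best mean. For binary rewards and the uniform prior, the optimal regret
over $T$ periods is asymptotic to $\sqrt{2T}$ \cite{Berry,BP}. De Heide et al.\
\cite{dH} assume instead a positive fraction of optimal arms and a gap below them.
They observe that a naive method pays one logarithm in the number of arms it tries
and another in the plays of each, and they design an algorithm that avoids the
product. Our lower bound shows that probability matching with a fixed target cannot
avoid it. Under discounting an index policy is exactly optimal \cite{Gittins,BS},
and this policy is our benchmark.

The closest comparison between probability matching and an optimal policy is due to
Sellke and Valiant \cite{SV}. Confirming a conjecture of Guha and Munagala
\cite{GM}, they prove that Thompson sampling with independent arms makes at most
twice as many expected mistakes as any policy. Their theorem covers the policy that
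targets the first satisfactory arm. However, it charges one unit for every play of
any other arm, even an equally good one, and so it does not compare regret. Other
work lets the target change over time \cite{AVR,XZVR}. Our lower bound does not
apply to those algorithms. To our knowledge, no earlier result bounds the regret of
STS by a polylogarithmic multiple of the optimum for every prior.

\section{Problem Formulation.}

The arms are $a=1,2,\ldots$. Their \emph{types} $\theta=(\theta_a)$ are drawn
independently from a prior $\nu$. Given $\theta$, all plays produce independent
outcomes, and the law of an outcome is determined by the type of the arm played.
Types and outcomes lie in standard Borel spaces. Each outcome determines a reward
in $[0,1]$ and may carry other information. Let $\mu(z)$ be the mean reward of type
$z$, let $R^*$ be the essential supremum of $\mu$, and let $\Delta(z)=R^*-\mu(z)$
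be the \emph{gap}. We discard the null set on which $\Delta<0$.

A policy $\psi$ selects $A_t$, for $t=0,1,\ldots$, using the history $\hist$ and
private randomness. Define
\[
\regret(\alpha,\psi)=\E\sum_{t\ge0}\alpha^t\Delta(\theta_{A_t}),\qquad
\regret_m(\psi)=\E\sum_{t<m}\Delta(\theta_{A_t}),\qquad
V^*=\inf_\psi\regret(\alpha,\psi).
\]
We assume $T=1/(1-\alpha)\ge3$, so that $\alpha^t\ge1/4$ for $t\le T$. Let $M\ge1$
be an independent horizon with $\Prob(M>t)=\alpha^t$. Then
\begin{equation}\label{eq:horizon}
\regret(\alpha,\psi)=\E[\regret_M(\psi)],\qquad \E M=T,\qquad \E M^2\le2T^2.
\end{equation}
Since $\log M\le\log T+M/T$, we also have $\E[(\log M+2)(T+M)]\le CT\log T$.

\subsection*{Additional Notation.}

The letters $c$ and $C$ denote positive universal constants that may change from
line to line, and $C_K$ may depend on $K$. We write $\nu[g]=\int g\,d\nu$, and use
$\Prob_z$ and $\E_z$ for a single arm of type $z$. The Kullback--Leibler divergence
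between Bernoulli distributions satisfies
\begin{equation}\label{eq:kl}
\frac{(p-q)^2}{2\max\{p,q\}}\le\kl(p,q)\le\frac{(p-q)^2}{q(1-q)}.
\end{equation}

\section{Satisficing Actions.}\label{sec:actions}

As in \cite{RVR}, a satisficing action $\tilde A$ is an arm determined by $\theta$
and by a random seed independent of everything else. We say that a policy
\emph{matches} $\tilde A$ if
\[
\Prob(A_t=a\mid\hist)=\Prob(\tilde A=a\mid\hist)
\]
for every $t$ and every previously played arm $a$. This includes STS, and leaves
the choice among untested arms free. For such a policy,
\begin{equation}\label{eq:match}
\E[g_t(A_t)]=\E[g_t(\tilde A)]
\end{equation}
whenever $g_t$ is a bounded function on arms that is determined by $\hist$ and is
constant across untested arms.

\begin{example}[first arm in a set]\label{ex:first}
Let $G$ be a set of types with $\delta=\nu(G)>0$, and let
$\tilde A=\min\{a:\theta_a\in G\}$. Write $p_n$ for the posterior probability that
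an arm's type lies in $G$, given its first $n$ outcomes. Because the arms remain
independent under the posterior, STS can be run as follows. In each period,
\emph{visit} the arms in order. On visiting an arm that has been played $n$ times,
play it with probability $p_n$, and otherwise pass to the next arm.
\end{example}

We call this policy $\psi_G$, and write $\psi_D$ when $G=\{\Delta\le D\}$. The
implementation given in \cite{RVR} differs slightly, in that it always plays the
first untested arm it reaches. We call this the \emph{in-order version}. Both
versions match $\tilde A$, and all of our results hold for both.

We can now verify Example \ref{ex:steady}. Given the mean rewards, each arm is noisy
with probability at least $1/2$. The same is therefore true of any $\tilde A$ that
depends on $\theta$ only through the means. By \eqref{eq:match}, with probability at
least $1/2$, the arm $A_t$ has not been seen to be steady. Let $\Q$ be the measure
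under which the same policy is run but every noisy arm pays with probability $1/2$.
Under $\Q$, an arm not seen to be steady has the inferior type with posterior
probability at least $1/3$. Each outcome contributes at most $4\gamma^2$ to the
divergence of $\Prob$ from $\Q$. By Pinsker's inequality, the two laws of
$(\theta,\hist,A_t)$ are within $1/16$ in total variation for $t\le T$. Thus $A_t$
is inferior with probability at least $(1/2-1/16)/3-1/16=1/12$, and the regret is
at least $c\gamma T$.

The rate-distortion criterion proposed in \cite{RVR} favors exactly these targets.
Averaging $\Prob(\tilde A\in\cdot\mid\theta)$ given the means preserves the expected
reward of $\tilde A$ and cannot increase its mutual information with $\theta$. We
will need a different way to choose a target.

\section{A General Regret Bound.}

The first subsection reduces the analysis of $\psi_G$ to that of a single arm. The
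second bounds its regret in terms of any sequential test for membership in $G$.

\subsection{A Markov Chain Indexed by Arms.}

Give each arm its own sequence of outcomes and its own random numbers for deciding
whether a visit becomes a play. Let $N_a(v)$ be the number of plays of arm $a$ in
its first $v$ visits. The pairs $(\theta_a,N_a(\cdot))$ are independent and
identically distributed. Write $N=N_1$ and
\[
\phi(v)=\E[\Delta(\theta_1)N(v)].
\]

\begin{lemma}\label{lem:chain}
Let $v_a$ be the number of visits to arm $a$ in the first $m$ periods. Then $v_a$
is independent of $(\theta_a,N_a(\cdot))$, and
$\regret_m(\psi_G)=\sum_a\E\phi(v_a)$. The conditional mean $\E[v_{a+1}\mid v_a]$
equals $(1-\delta)v_a$, or $(1-\delta)(v_a-1)^+$ in the in-order version.
Consequently,
\begin{equation}\label{eq:visits}
m(1-\delta)^{a-1}-1/\delta\le\E v_a\le m(1-\delta)^{a-1}.
\end{equation}
\end{lemma}
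\begin{proof}
We have $v_1=m$ and $v_{a+1}=v_a-N_a(v_a)$, so $v_a$ is determined by the earlier
arms. This gives the first two claims. Let $\mathcal F_i$ record what is observed
in the first $i$ visits to arm $1$. Decisions to play depend only on observed
outcomes and independent random numbers, so
\begin{equation}\label{eq:posterior}
p_{N(i)}=\Prob(\theta_1\in G\mid\mathcal F_i).
\end{equation}
Each visit is therefore a play with unconditional probability $\delta$, except for
the first visit in the in-order version. This gives the conditional mean, and
\eqref{eq:visits} follows by induction.
\end{proof}

We will combine \eqref{eq:visits} with the estimate
\begin{equation}\label{eq:sum}
\sum_{k\ge0}\min\{1,y(1-\delta)^k\}\le\frac{\log y+2}{\delta},\qquad y\ge1,
\end{equation}
which follows by splitting the sum at $k=\lceil\delta^{-1}\log y\rceil$.

\subsection{General Regret Bound.}

The stopping time in the next theorem appears only in the analysis. One should
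think of it as the time at which a test rejects the hypothesis that an arm's type
lies in $G$.

\begin{thm}\label{thm:general}
Let $\sigma\in\{1,2,\ldots,\infty\}$ be a possibly randomized stopping time for the
outcomes of arm $1$. For all $\eta\ge0$ and $m\ge1$,
\[
\regret_m(\psi_G)\le\eta m
+\frac{\log m+2}{\delta}\,
\E\big[\Delta(\theta_1)\ind\{\Delta(\theta_1)>\eta\}\min\{\sigma,m\}\big]
+m\,\Prob(\sigma\le m\mid\theta_1\in G).
\]
\end{thm}
\begin{proof}
Attach a copy of the stopping rule to each arm. Call a play \emph{late} if the arm
has already been played at least $\sigma$ times. Adding the auxiliary randomness of
$\sigma$ to $\mathcal F_i$ preserves \eqref{eq:posterior} and makes
$\{N(i)\ge\sigma\}$ measurable. For $i<m$, the probability that visit $i+1$ is a
late play is then
\[
\E[p_{N(i)}\ind\{N(i)\ge\sigma\}]=\Prob(\theta_1\in G,\ N(i)\ge\sigma)
\le\delta\,\Prob(\sigma\le m\mid\theta_1\in G).
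\]
Since $\sum_a\E v_a\le m/\delta$ and $\Delta\le1$, late plays contribute at most the
third term. Plays with gap at most $\eta$ contribute at most the first. Each
visited arm has at most $\min\{\sigma,m\}$ plays that are not late, and whether an
arm is visited is determined by the earlier arms. Finally,
$\sum_a\Prob(v_a\ge1)\le(\log m+2)/\delta$ by \eqref{eq:visits} and \eqref{eq:sum}.
\end{proof}

A bound of the same order on the number of sampled arms appears in \cite{RVR}. In
Example \ref{ex:steady}, let $G$ contain only the steady type, and let $\sigma=1$
for noisy arms and $\sigma=\infty$ for steady ones. The theorem gives discounted
regret at most $\gamma(\log T+2)<1$.

\section{Connections With the Optimal Policy.}

\subsection{From Policies to Tests.}

With identically distributed arms, an index policy amounts to repeated use of one
stopping rule \cite{BS}. The following lemma is an elementary substitute for that
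fact. It extracts from any good policy a test that spends little time on the types
it fails.

\begin{lemma}\label{lem:test}
Let $d>V^*/T$. There is a randomized sequential test that observes $S\ge1$ outcomes
of one arm and then passes or fails it, such that $h(z)=\Prob_z({\rm pass})$
satisfies
\[
\E_zS=T\,h(z)\quad\text{for all }z,\qquad\qquad \nu[h\Delta]\le d\,\nu[h].
\]
In particular, $1/T\le h\le1$.
\end{lemma}
\begin{proof}
Take a policy with regret at most $dT$, and put
$h_a(z)=\Prob(A_{M-1}=a\mid\theta_a=z)$. Since $\Prob(M-1=t)=\alpha^t/T$, we have
$\sum_a\nu[h_a]=1$ and $\sum_a\nu[h_a\Delta]\le d$. Hence some $a$ satisfies
$\nu[h_a]>0$ and $\nu[h_a\Delta]\le d\,\nu[h_a]$.

To test an arm, place it in position $a$, simulate all other arms from the prior,
and run the policy for $M$ periods. Pass the arm if $A_{M-1}=a$. For type $z$, the
expected number of real outcomes used is
$\sum_t\alpha^t\Prob(A_t=a\mid\theta_a=z)=Th_a(z)$. The event that position $a$ is
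played at all is determined by the auxiliary randomness, and has a positive
probability that does not depend on $z$. Conditioning the auxiliary randomness on
this event ensures $S\ge1$. It divides both $h_a$ and the expected sample size by
the same constant.
\end{proof}

\subsection{A Bound for Every Prior and Observation Model.}

We obtain a satisficing action by declaring satisfactory the types that pass this
test often enough.

\begin{thm}\label{thm:cube}
In every infinite-armed bandit there is a set of types $G$ such that
\[
\regret(\alpha,\psi_G)\le C\,V^*\log^3T+1/T.
\]
\end{thm}
\begin{proof}
If $V^*=0$, then $\nu[\Delta]=0$ and every policy has zero regret. Otherwise apply
Lemma \ref{lem:test} with $d=2V^*/T$. Let $\rho$ maximize the upper semicontinuous
function $r\mapsto r\,\nu(h\ge r)$ on $[1/T,1]$. Put $G=\{h\ge\rho\}$ and
$\delta=\nu(G)$. Then $\rho\delta\ge1/T$, and
\begin{equation}\label{eq:weak}
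\nu[h]=\frac1T+\int_{1/T}^1\nu(h\ge r)\,dr\le\rho\delta\,(1+\log T).
\end{equation}
Run $k=\lceil2\rho^{-1}\log T\rceil\le3\rho^{-1}\log T$ independent copies of the
test on successive outcomes of an arm. If all of them fail, let $\sigma$ be the
total number of outcomes used. Otherwise let $\sigma=\infty$. For $z\in G$,
$\Prob_z(\sigma<\infty)\le(1-\rho)^k\le T^{-2}$. For every $z$,
\[
\E_z\min\{\sigma,m\}\le k\,\E_zS+m\,\Prob_z(\sigma=\infty)\le k(T+m)h(z).
\]
Theorem \ref{thm:general} with $\eta=0$ gives
\begin{align*}
\regret_m(\psi_G)&\le(\log m+2)(T+m)\,\frac{k\,d\,\nu[h]}{\delta}+\frac m{T^2}\\
&\le3d\,(\log m+2)(T+m)(1+\log T)\log T+\frac m{T^2},
\end{align*}
where the second line uses \eqref{eq:weak}. Now average over $m=M$ using
\eqref{eq:horizon}.
\end{proof}

\subsection{A Lower Bound for All Satisficing Actions.}

The three logarithms have different sources. STS keeps trying new arms while it is
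unsure about earlier ones. It abandons an arm only when it is nearly certain that
the arm is not the target. Finally, in \eqref{eq:weak}, it commits to one scale of
pass probabilities, whereas the optimal policy profits from all scales at once. The
next theorem shows that these losses can occur together, whatever target is used.
Its proof is in Subsection \ref{sec:lowerproof}.

\begin{thm}\label{thm:lower}
For all sufficiently large $T$ there is an instance with finitely many types, in
which only rewards are observed, such that every policy $\psi$ that matches some
satisficing action has
\[
\regret(\alpha,\psi)\ge c\,(V^*+1)\log^3T.
\]
There is also an instance with binary rewards and three types in which every such
policy has $\regret(\alpha,\psi)\ge c\,(V^*+1)\log^2T$.
\end{thm}

\section{Application to Binary Rewards.}

In this section the type $z\in[0,1]$ of an arm is its success probability, and only
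the binary reward is observed.

\subsection{Arbitrary Priors.}

The set in Theorem \ref{thm:cube} is built from a near-optimal policy. With binary
rewards, a threshold suffices and one logarithm disappears. For $0\le x<y\le1$, let
\[
\chi(x,y)=\frac{(y-x)^2}{y(1-x)}\le1.
\]
For $D>0$ and $\delta=\nu(\Delta\le D)$, define
\[
B(D)=DT+\frac1\delta\int_{\{\Delta>2D\}}\Delta(z)
\min\Big\{T,\frac1{\chi(z,R^*-D)}\Big\}\,\nu(dz).
\]
We will use the following standard consequence of Wald's identity and the
data-processing inequality; see, for example, \cite{KCG}.

\begin{fact}\label{fact:wald}
If $S$ is a possibly randomized stopping time with finite mean under both types $x$
and $y$, and the event $E$ is determined at time $S$, then
$\E_x[S]\,\kl(x,y)\ge\kl(\Prob_x(E),\Prob_y(E))$.
\end{fact}

\begin{thm}\label{thm:square}
With binary rewards, for every prior and every $D>0$,
\[
\regret(\alpha,\psi_D)\le C\,B(D)\log^2T+1/T.
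\]
Moreover, $B(D)\le65\,DT$ whenever $D>2V^*/T$. Hence any $D$ that minimizes $B$ to
within a factor of two satisfies $\regret(\alpha,\psi_D)\le C\,V^*\log^2T+1/T$.
\end{thm}
\begin{proof}
Put $y=R^*-D$. If $y\le0$, all gaps are at most $D$ and both inequalities are
immediate. So assume $0<y<1$.

Let $\ell=4\log T$, and let $\sigma$ be the first $n$ at which the empirical mean
satisfies $\bar Y_n<y$ and $n\,\kl(\bar Y_n,y)\ge\ell$. By the Chernoff bound and a
union bound, $\Prob_z(\sigma\le m)\le me^{-\ell}$ for $z\ge y$. For $z<y$, let
$\Lambda_n$ be the likelihood ratio of $z$ to $y$. The likelihood increases up to
its maximum at $\bar Y_n$, so $\Lambda_n\ge e^\ell$ implies $\sigma\le n$. Therefore
\[
\Prob_z(\sigma>n)\le e^{\ell/2}\,\E_z\Lambda_n^{-1/2}=e^{\ell/2}b^n,
\qquad b=\sqrt{zy}+\sqrt{(1-z)(1-y)}.
\]
Here
\[
2(1-b)=(\sqrt y-\sqrt z)^2+(\sqrt{1-z}-\sqrt{1-y})^2
\ge\frac{(y-z)^2}4\Big(\frac1y+\frac1{1-z}\Big)\ge\frac{\chi(z,y)}4.
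\]
By \eqref{eq:sum}, $\E_z\sigma\le C\ell/\chi(z,y)$, and so
\[
\E_z\min\{\sigma,m\}\le C\ell\,(1+m/T)\min\{T,1/\chi(z,y)\}.
\]
Apply Theorem \ref{thm:general} with $\eta=2D$ and average over $M$. Its last term
contributes at most $2T^2e^{-\ell}\le1/T$. This proves the first inequality.

For the second, apply Lemma \ref{lem:test} with $d=D/2$. Markov's inequality gives
$\nu[h\ind\{\Delta\le D\}]\ge\nu[h]/2$. Hence some $y'\in[y,R^*]$ satisfies
\[
\rho:=h(y')\ge\nu[h]/(2\delta).
\]
Fix $z$ with $\Delta(z)>2D$. Then $y'-z\le2(y-z)$, so
$\chi':=\chi(z,y')\le4\chi(z,y)$. We claim that
\begin{equation}\label{eq:hlower}
\min\{T,1/\chi(z,y)\}\le64\,T\,h(z)/\rho.
\end{equation}
This is clear if $h(z)\ge\rho/2$, so suppose $h(z)<\rho/2$.

If $1-y'\le(1-z)/2$, then $y'-z\le2\chi'$. Couple the outcomes of types $z$ and $y'$
so that each pair disagrees with probability $y'-z$. The two tests agree unless a
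disagreement occurs among the outcomes used under $z$. Thus
\[
\rho/2\le(y'-z)\,\E_zS\le2\chi'\,Th(z).
\]
If instead $1-y'>(1-z)/2$, then $\kl(z,y')\le2\chi'$ by \eqref{eq:kl}. Fact
\ref{fact:wald} and \eqref{eq:kl} give
\[
2\chi'\,Th(z)\ge\kl(h(z),\rho)\ge\rho/8.
\]
In both cases \eqref{eq:hlower} follows. Integrating it,
\[
B(D)\le DT+\frac{64\,T\,\nu[h\Delta]}{\rho\delta}\le65\,DT.
\]
In particular $\inf_DB(D)\le130\,V^*$, which gives the last claim.
\end{proof}

\subsection{The Uniform Prior.}

For the uniform prior, the Markov chain of Lemma \ref{lem:chain} yields the exact
leading term.

\begin{thm}\label{thm:lil}
Suppose rewards are binary and $\nu$ is uniform on $[0,1]$. As $T\to\infty$,
uniformly over $T^{-1/2}/\log T\le D\le T^{-1/2}\log T$,
\begin{equation}\label{eq:lil}
\regret(\alpha,\psi_D)=(1+o(1))\Big(\frac{\log\log T}{D}+\frac{DT}2\Big).
\end{equation}
For all other $D\in(0,1]$ the regret is at least $c\sqrt T\log T$. Hence
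\[
\inf_D\ \regret(\alpha,\psi_D)=(1+o(1))\sqrt{2T\log\log T}.
\]
On the other hand, let $k=\lceil\sqrt T\rceil$ and $D_a=2/(k-a+2)$. Then STS with
the target $\tilde A=\min\{a\le k:\theta_a\ge1-D_a\}$ has regret at most $C\sqrt T$.
All of these statements also hold for undiscounted regret over $T$ periods.
\end{thm}

The proof is in Subsection \ref{sec:lilproof}, and the intuition is as follows. An
arm with $n\ll1/D$ successes and no failures is played on a visit with probability
about $(n+1)D$. A good arm therefore needs about $D^{-1}\log(1/D)$ visits to
establish itself. Meanwhile it passes most visits on, and their number shrinks by a
factor of $e$ over every $1/D$ further arms. About $D^{-1}\log\log(1/D)$ arms are
tried before these visits run out, and each costs about one failure.

The simulations in \cite{RVR} use $D=3/\sqrt T$ and $e^5\le T\le e^{10.5}$. Over that
range the expression in \eqref{eq:lil} moves only from about $2.0\sqrt T$ to
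$2.3\sqrt T$, so the extra factor would be hard to see. The modified target follows
Simon's suggestion \cite{Simon} that aspirations should fall when search is
unsuccessful.

\section{Proofs of the Lower Bound and the Uniform-Prior Results}

\subsection{Proof of the Lower Bound: Theorem \ref{thm:lower}.}
\label{sec:lowerproof}

We use two classical changes of measure. One removes a small difference between
arms, as in the lower bound of \cite{RVR}. The other turns a bad arm into a good
one, as in \cite{LR}. The main task is to show that every target must keep about
$\log T$ promising arms under consideration.

Let $u=\lfloor T^{1/54}\rfloor$, let $J$ be an integer with $2\le2^J\le u$, and set
\[
\epsilon=u^{-16},\qquad\gamma=u^{-14},\qquad t_1=u^{20},\qquad
\lambda=\tfrac12\log_2u.
\]
Each arm $a$ has a class $\kappa_a\in\{0,\ldots,J\}$. Class $j\ge1$ has prior
probability $\nu_j=\epsilon2^j$. The remaining probability, which is at least $1/2$,
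goes to class $0$. Arms of class $0$ are \emph{duds} and always yield zero. An arm
of class $j\ge1$ also has a sign, equally likely to be $+$ or $-$. It \emph{pays}
the reward $2^{j-J}$ with probability $2^{-j}$ if the sign is $+$, and with
probability $(1-\gamma)2^{-j}$ if it is $-$. Otherwise it yields zero.

We measure regret in units of $R^*=2^{-J}$. Duds then have gap $1$, negative arms
have gap $\gamma$, and positive arms are optimal. Throughout, $T$ is large.

\medskip\noindent{\bf Step 1: The optimal regret is at most $7/(J\epsilon)$ units.}\\
Play new arms once each until one pays. This takes at most $2/(J\epsilon)$ periods
on average. The payment reveals the class $j$, and the arm is positive with
probability at least $1/2$. Play it $n=\lceil8u\gamma^{-2}\log T\rceil$ more times.
Keep it forever if its payment frequency is at least $(1-\gamma/2)2^{-j}$, and
otherwise start a new round.

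By the Chernoff bound and \eqref{eq:kl}, either sign is misjudged with probability
at most $\exp(-n2^{-j}\gamma^2/8)\le1/T$. So the expected number of rounds is at
most three. Keeping a negative arm costs at most $\gamma T$, so a round costs at
most $2/(J\epsilon)+\gamma n+\gamma$ on average. The claim follows because
$\gamma n\le9u^{15}\log T=o(1/(J\epsilon))$.

\medskip
Now fix a policy that matches some $\tilde A$. We will show that its regret is at
least $c\lambda^2/\epsilon$ units. We may assume that it is at most
$u/\epsilon=u^{17}$ units. Its undiscounted regret over the first
$m=\lfloor T\rfloor$ periods is then at most $4u^{17}$.

\medskip\noindent{\bf Step 2: The target pays early and is almost always optimal.}\\
Let $\Pc_t$ be the set of arms that have paid before period $t$, and call all other
arms \emph{silent}. A silent arm is a dud with posterior probability at least $1/2$.
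Hence
\begin{equation}\label{eq:silent}
\sum_{t<m}\Prob(A_t\notin\Pc_t)\le8u^{17}.
\end{equation}
In particular, $\E|\Pc_t|\le8u^{17}$ for $t\le m$. By \eqref{eq:match}, the summand
in \eqref{eq:silent} equals $\Prob(\tilde A\notin\Pc_t)$, which is nonincreasing in
$t$. Therefore
\begin{equation}\label{eq:early}
\Prob(\tilde A\notin\Pc_{t_1})\le8u^{-3}.
\end{equation}

Some $t\in[t_1,m)$ has expected regret at most $8u^{17}/T$. For this $t$, the arm
$A_t$ is suboptimal with probability at most $8u^{17}/(\gamma T)\le8u^{-23}$. Let
$q_a$ and $e_a$ be the probabilities, given $\hist$, that $\tilde A=a$ and that $a$
is suboptimal. Since $A_t$ is independent of $\theta$ given $\hist$, matching gives
$\E\sum_{a\in\Pc_t}q_ae_a\le8u^{-23}$. Using $\min\{q_a,e_a\}\le\sqrt{q_ae_a}$ and
the Cauchy--Schwarz inequality,
\[
\Prob(\tilde A\in\Pc_t,\ \tilde A\text{ is suboptimal})
\le\E\sum_{a\in\Pc_t}\sqrt{q_ae_a}\le\sqrt{8u^{17}\cdot8u^{-23}}=8u^{-3}.
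\]
Together with \eqref{eq:early}, this yields
\begin{equation}\label{eq:optimal}
\Prob(\tilde A\text{ is suboptimal})\le16u^{-3}.
\end{equation}

\medskip\noindent{\bf Step 3: Signs cannot be detected by time $t_1$.}\\
From now on we consider only the first $t_1$ periods, and write $\Pc=\Pc_{t_1}$. Let
$\Q$ have the same law of $(\theta,\tilde A)$ and the same policy as $\Prob$, but let
negative arms pay at the positive rate. By \eqref{eq:kl}, each period contributes
at most $\gamma^2$ to the divergence of $\Prob$ from $\Q$. By Pinsker's inequality,
the two joint laws of $\theta$, $\tilde A$ and the history are within
$\gamma\sqrt{t_1}=u^{-4}$ in total variation. The expectation of any count of plays
therefore changes by at most $t_1u^{-4}=1/\epsilon$.

Under $\Q$, a silent arm pays on its next play with conditional probability at most
$2\sum_j\nu_j2^{-j}=2J\epsilon$. From \eqref{eq:early} and \eqref{eq:silent} we get
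\begin{equation}\label{eq:Q}
\Q(\tilde A\notin\Pc)\le9u^{-3},\qquad
\E_\Q|\Pc|\le2J\epsilon\cdot9u^{17}=18Ju.
\end{equation}
Also, under $\Q$ the history is independent of $\tilde A$ given the classes
$\kappa=(\kappa_a)$.

\medskip\noindent{\bf Step 4: The target has many candidates.}\\
Let $\pi_a(\kappa)=\Prob(\tilde A=a\mid\kappa)$, and define the finite set
\[
\Cc=\{a:\kappa_a\ne0,\ \pi_a(\kappa)\ge u^{-2}\}.
\]
Conditional independence gives
$\Q(\tilde A\in\Pc\setminus\Cc)\le u^{-2}\E_\Q|\Pc|$. Given $\kappa$, all arms in
$\Cc$ are negative with probability $2^{-|\Cc|}$. When this happens, $\tilde A$ is
either not positive or outside $\Cc$. By \eqref{eq:optimal} and \eqref{eq:Q},
\[
\E\,2^{-|\Cc|}\le25u^{-3}+18J/u\le19J/u.
\]
Jensen's inequality now gives $\E|\Cc|\ge\log_2(u/(19J))\ge\lambda+9$.

\medskip\noindent{\bf Step 5: Finding the candidates requires many plays of duds.}\\
Let $n_a$ be the number of plays of arm $a$, and let $\Q_a=\Q(\cdot\mid\kappa_a=0)$.
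For $j\ge1$, let $\kappa^{a,j}$ be $\kappa$ with its $a$th coordinate replaced by
$j$, and let $E_{a,j}=\{\pi_a(\kappa^{a,j})\ge u^{-2}\}$. Because the classes are
independent,
\[
\sum_{a,j}\nu_j\,\Q_a(E_{a,j})=\E|\Cc|\ge\lambda+9.
\]
With the other classes fixed, a history in which $a$ stays silent is
$(1-2^{-j})^{n_a}$ times as likely under $\kappa_a=j$ as under $\kappa_a=0$. If
$n_a<\lambda2^j$, this factor is at least $4^{-\lambda}=1/u$. Using conditional
independence again,
\begin{align*}
9u^{-3}\ge\Q(\tilde A\notin\Pc)
&\ge\sum_{a,j}\nu_j\,\E_{\Q_a}\big[\pi_a(\kappa^{a,j})(1-2^{-j})^{n_a}\big]\\
&\ge u^{-3}\sum_{a,j}\nu_j\,\Q_a(E_{a,j},\ n_a<\lambda2^j).
\end{align*}
It follows that $\sum_{a,j}\nu_j\,\Q_a(n_a\ge\lambda2^j)\ge\lambda$. On the other
hand, summing a geometric series gives
$\sum_j\nu_j\ind\{\lambda2^j\le n_a\}\le2\epsilon n_a/\lambda$. Thus
\[
\sum_a\E_{\Q_a}n_a\ge\frac{\lambda^2}{2\epsilon}.
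\]

\medskip\noindent{\bf Step 6: Conclusion.}\\
Each arm is a dud with probability at least $1/2$. So the expected number of plays of
duds is at least $\lambda^2/(4\epsilon)$ under $\Q$, and at least
$(\lambda^2/4-1)/\epsilon$ under $\Prob$. Discounting loses at most a factor of
four. Returning to the original scale of rewards, we have shown that
\[
\regret(\alpha,\psi)\ge\frac{c\,2^{-J}\log^2T}{\epsilon},
\qquad V^*+1\le\frac{8\cdot2^{-J}}{J\epsilon}.
\]
The ratio is at least $cJ\log^2T$. Taking $J=\lfloor\log_2u\rfloor$ proves the first
claim. Taking $J=1$ gives binary rewards with means $0$, $(1-\gamma)/2$ and $1/2$,
and proves the second. \qed

\subsection{Proof of the Uniform-Prior Results: Theorem \ref{thm:lil}.}
\label{sec:lilproof}

Here $\delta=D$. The gap $x$ of an arm is uniform on $[0,1]$ and equals its failure
probability, so regret equals the expected number of failures. Let $F_n$ count the
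failures among an arm's first $n$ outcomes. It is uniform on $\{0,\ldots,n\}$. An
arm is in \emph{state} $(n,f)$ if it has been played $n$ times and $F_n=f$. Its
posterior mean gap and its posterior probability of being satisfactory are then
\[
\hat x_n=\frac{f+1}{n+2},\qquad
p_{n,f}=\Prob({\rm Bin}(n+1,D)>f)\le\frac{((n+1)D)^{f+1}}{(f+1)!}.
\]
For $n\ge1$, the probability that an arm is played from state $(n,f)$ within $v$
visits is at most
\begin{equation}\label{eq:state}
\frac{\min\{1,vp_{n,f}\}}{n+1}\le\frac{(vp_{n,f})^{1/3}}{n+1}.
\end{equation}
By Jensen's inequality and \eqref{eq:visits},
\begin{equation}\label{eq:third}
\sum_a\E v_a^{1/3}\le3m^{1/3}/D.
\end{equation}

Put $L=\log(1/D)$. For a constant $K\ge1$, let $n_0=\lceil K/D\rceil$ and
$Z=\sup_{n\ge n_0}|\hat x_n-x|$. Note that $(n+1)D\le K+1$ for $n<n_0$. Given $x$,
the averages $F_n/n$ form a reverse martingale, and $|\hat x_n-F_n/n|\le1/n$. Doob's
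$L^2$ inequality gives
\begin{equation}\label{eq:Z}
\E[Z\mid x]\le2\sqrt{x/n_0}+1/n_0\le3D/\sqrt K\qquad\text{for }x\le D.
\end{equation}
The first two lemmas give the upper bound.

\begin{lemma}[Regret from one arm]\label{lem:one}
For $D\in(0,1]$,
\[
\phi(v)\le\Prob(N(v)\ge1)+C_K(vD^2)^{1/3}+\big(1/2+3/\sqrt K\big)vD^2.
\]
\end{lemma}
\begin{proof}
Plays from states with $f=0$ produce at most one failure, which gives the first
term. By \eqref{eq:state}, plays from states with $f\ge1$ and $n<n_0$ have expected
regret at most
\[
\sum_{1\le n<n_0}\sum_{f=1}^n\frac{(f+1)(vp_{n,f})^{1/3}}{(n+1)^2}
\le(vD^2)^{1/3}\sum_{n\ge1}\frac1{(n+1)^{4/3}}
\sum_{f\ge1}(f+1)\Big(\frac{(K+1)^{f-1}}{(f+1)!}\Big)^{1/3}.
\]
Both series converge. Finally, by \eqref{eq:posterior}, the expected regret at visit
$i+1$ from states with $n\ge n_0$ is
\[
\E\big[\ind\{x\le D\}\,\hat x_{N(i)}\ind\{N(i)\ge n_0\}\big]
\le D\,\E[x+Z\mid x\le D].
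\]
Now apply \eqref{eq:Z} and sum over the $v$ visits.
\end{proof}

\begin{lemma}[Number of arms]\label{lem:arms}
For $D\le1/e$ and any horizon, the expected number of distinct arms played is at
most $(\log L+C)/D$.
\end{lemma}
\begin{proof}
The maximal inequality gives $\Prob(\sup_{n\ge1}F_n/n>D/2\mid x)\le2x/D$.
Integrating over $x\le D/2$, the event that $F_n\le nD/2$ for all $n$ has
probability at least $D/4$. On this event the Chernoff bound gives
$1-p_n\le e^{-(n+1)D/8}$ for all $n$. Given such outcomes, the total number of visits
that the arm ever passes on has mean at most
\[
\sum_{n\ge0}\frac{1-p_n}{p_n}\le\sum_{k\ge1}\frac1{e^{kD/8}-1}\le\frac{C_0L}D
\]
for a universal $C_0\ge1$. Call an arm \emph{blocking} if, over an unlimited number
of visits, it passes on at most $2C_0L/D$ of them. By Markov's inequality, each arm
is blocking with probability at least $D/8$.

The index of the first blocking arm therefore has mean at most $8/D$. Condition on
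the arms up to and including it. The later arms keep their original law, so
\eqref{eq:visits} applies to them with $m\le2C_0L/D$. By Markov's inequality and
\eqref{eq:sum}, the expected number of them that receive more than $1/D$ visits is
at most $(\log(2C_0L)+2)/D$. Once $v_a\le1/D$, the arms $a,a+1,\ldots$ receive at
most $1/D$ plays in total.
\end{proof}

The next two lemmas bound the regret from below over disjoint sets of periods.

\begin{lemma}[Early regret]\label{lem:early}
Let $w=\lfloor L/(4D)\rfloor$. As $D\to0$,
$\regret_w(\psi_D)\ge(1-o(1))(\log L)/D$.
\end{lemma}
\begin{proof}
Let $X_v=(N(v)+1)(N(v)+2)$. A play increases $X_v$ by $2(N(v)+2)$, and
$p_n\le(n+1)D$. Hence $\E X_{v+1}\le(1+2D)\E X_v$ for $v\ge1$. Since $X_1\le6$, we get
$\E N(v)^2\le6e^{2Dv}\le6D^{-1/2}$ for $v\le w$.

Apply Lemma \ref{lem:chain} with $m=w$. The conditional mean of $v_{a+1}$ is a
$(1-D)$-Lipschitz function of $v_a$, so
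\[
{\rm Var}(v_{a+1})\le(1-D)^2\,{\rm Var}(v_a)+6D^{-1/2}.
\]
Thus ${\rm Var}(v_a)\le6D^{-3/2}$ for all $a$. For fixed $K$, there are
$(1-o(1))(\log L)/D$ indices $a$ with $w(1-D)^{a-1}\ge(K+2)/D$. For each of them,
\eqref{eq:visits} and Chebyshev's inequality give $\Prob(v_a<K/D)\le6\sqrt D$.

Until its first failure, an arm is played on each visit with probability at least
$D$. So for $v\ge K/D$,
\[
\phi(v)\ge1-\int_0^1(1-Dx)^v\,dx\ge1-1/K.
\]
Sum over these indices, let $D\to0$, and then let $K\to\infty$.
\end{proof}

\begin{lemma}[Later regret]\label{lem:late}
For $D\in(0,1]$, the expected regret in every period is at least $cD$. For
$D\le1/e$ and $m\ge w$,
\[
\regret_m(\psi_D)-\regret_w(\psi_D)\ge\big(1/2-3/\sqrt K\big)D(m-w)-C_KLm^{1/3}.
\]
\end{lemma}
\begin{proof}
Let $x$, $\hat x_n$ and $Z$ refer to the arm $\tilde A$. They have the law of a
single arm conditioned on $x\le D$. Let $n_t(a)$ count the plays of arm $a$ before
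period $t$. Applying \eqref{eq:match} to the posterior mean gap shows that the
expected regret in period $t$ is $r_t=\E\,\hat x_{n_t(\tilde A)}$.

We have $\hat x_n\ge D/(K+2)$ for $n<n_0$, and $\hat x_n\ge(x-Z)^+$ for $n\ge n_0$.
Hence $\hat x_n\ge(x-Z)/(K+2)$ for all $n$. Taking $K=144$ and using \eqref{eq:Z}
proves the first claim.

We also have $\hat x_n\ge x-Z-D\ind\{n<n_0\}$. By \eqref{eq:Z} and
\eqref{eq:match},
\[
r_t\ge\big(1/2-3/\sqrt K\big)D-D\,\Prob(n_t(A_t)<n_0).
\]
The sum of the last probability over $t<m$ is the expected number of plays from
states with $n<n_0$. By \eqref{eq:state}, an arm with $v\ge1$ visits contributes at
most
\[
1+v^{1/3}\sum_{1\le n<n_0}\frac1{n+1}
\sum_{f\ge0}\Big(\frac{(K+1)^{f+1}}{(f+1)!}\Big)^{1/3}\le C_KLv^{1/3}.
\]
Summing over arms with \eqref{eq:third} proves the second claim.
\end{proof}

We can now prove Theorem \ref{thm:lil}. In the undiscounted case, read $M=T$ below.
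Lemmas \ref{lem:chain}, \ref{lem:one} and \ref{lem:arms}, together with
\eqref{eq:third}, give
\[
\regret_m(\psi_D)\le\frac{\log L+C+C_K(mD^2)^{1/3}}D+\big(1/2+3/\sqrt K\big)Dm.
\]
The right side is concave in $m$, so its average over $M$ is at most its value at
$T$. In the stated range of $D$, we have $\log L=(1+o(1))\log\log T$. Moreover,
$y^{1/3}=o(\log L+y)$ uniformly in $y\ge0$. Letting $T\to\infty$ and then
$K\to\infty$ gives the upper bound in \eqref{eq:lil}.

In the same range $w=o(T)$, so $\Prob(M\ge w)\to1$ and $\E(M-w)^+=(1-o(1))T$. Also
$L\,\E M^{1/3}=o(\sqrt T)$, while the expression in \eqref{eq:lil} exceeds
$\sqrt T$. Lemmas \ref{lem:early} and \ref{lem:late} therefore give the lower bound
in \eqref{eq:lil}. That expression is minimized at $D=\sqrt{2(\log\log T)/T}$, where
it equals $\sqrt{2T\log\log T}$.

If $D>T^{-1/2}\log T$, Lemma \ref{lem:late} gives regret at least $c\sqrt T\log T$.
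Suppose instead that $D<T^{-1/2}/\log T$. The expected number of satisfactory arms
played before period $t$ is at most $tD$. By \eqref{eq:match}, $A_t$ is untested
with probability at least $1-tD$. An untested arm has mean gap $1/2$. Summing over
the first $\lfloor\sqrt T\log T\rfloor\le1/D$ periods again gives regret at least
$c\sqrt T\log T$.

Finally, consider the tolerances $D_a=2/(k-a+2)$. The procedure of Example
\ref{ex:first} and the proof of Lemma \ref{lem:chain} apply with a different set for
each arm. Since $D_k=1$, no arm beyond $k$ is visited. For $a\le k$,
\[
D_a^2\,\E v_a\le D_a^2\,m\prod_{b<a}(1-D_b)
=D_a^2\,m\,\frac{(k-a+2)(k-a+1)}{k(k+1)}\le\frac{4m}{k^2}.
\]
By Lemma \ref{lem:one} with $K=1$, arm $a$ contributes at most
$C(1+D_a^2\,\E v_a)$. The regret over $m$ periods is thus at most $C(k+m/k)$, whose
average over $M$ is at most $C\sqrt T$. \qed

\section{Closing Remarks}

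In the infinite-armed bandit, fixing a target and matching its posterior costs a
worst-case factor of order $\log^3T$, and of order $\log^2T$ with binary rewards.
Beyond binary rewards, a good target may have to reflect how easily an arm's quality
can be confirmed. A criterion based only on mean rewards cannot capture this.

Our general construction starts from a near-optimal policy, so it shows that a good
target exists without offering a shortcut to computing one. It would be useful to
have an explicit rule, like that of Theorem \ref{thm:square}, for richer
observation models. We also do not know how many of the three logarithms can be
removed by recomputing the target during learning, as in \cite{AVR}.

\end{document}
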